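\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\xp}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wick}[1]{\,{:}#1{:}\,}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The Random Tensor Estimate under Gaussian Concentration]{The Abstract Random Tensor Estimate for Random Vectors with Gaussian Concentration}
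\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60E15, 15B52}

\begin{abstract}
We extend the abstract random tensor estimate of Deng, Nahmod, and Yue, in the form with pairings given by Kaneshiro, from independent Gaussians to every random vector whose scalar Lipschitz functions have Gaussian concentration. Neither independence nor a curvature condition is assumed. For products of any fixed order $k$, Wick-ordered with respect to the law of the vector, we obtain the optimal factor $(p+\log N)^{k/2}$. The estimate follows from a higher-order subgaussian comparison theorem: under the same hypothesis, the Wick products of order $k$ are dominated in convex order by a sum of decoupled Gaussian chaoses, one for each partition of $\{1,\dots,k\}$, with dimension-free coefficients.
\end{abstract}

\maketitle

\section{Introduction}

For $n\times n$ matrices $M_i$, independent standard Gaussians $g_i$, and $p\geq1$, the non-commutative Khintchine inequality gives
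\begin{equation}\label{eq:NCKintro}
\xp\bigg[\Big\|\sum_i g_iM_i\Big\|_{\rm op}^p\bigg]^{\frac1p}\lesssim\sqrt{p+\log n}\,
\max\bigg\{\Big\|\sum_iM_iM_i^*\Big\|_{\rm op}^{\frac12},\Big\|\sum_iM_i^*M_i\Big\|_{\rm op}^{\frac12}\bigg\}.
\end{equation}
Independence is not needed here. By Talagrand's comparison theorem \cite{T87,vH25}, the vector $(g_i)$ may be replaced by any centered subgaussian vector.

The abstract random tensor estimate of Deng, Nahmod, and Yue \cite[Proposition 4.14]{DNY22} is the analogue of \eqref{eq:NCKintro} for products of $k$ Gaussians, and is a basic tool for dispersive equations with random data. Kaneshiro \cite[Theorem 1.3]{K25} gave a proof by Gaussian decoupling which allows repeated indices and yields the factor $p^{k/2}(\log N)^{k/2}$. Both arguments depend on the independent Gaussian structure. In this paper we show that, at every order, this structure can be replaced by concentration of scalar Lipschitz functions.

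Throughout, $k\geq 1$, $J=\{1,\dots,k\}$, the sets $A,B$ are further finite index sets, and $Q\subset\ints^d$ is finite and nonempty. For an index set $S$ we write $n_S=(n_j)_{j\in S}\in(\ints^d)^S$.

\begin{definition}[Tensors and tensor norms]
A tensor $h=h_{n_Jn_An_B}$ is a finitely supported complex function of $(n_J,n_A,n_B)$. If its indices are split into two groups $U$ and $V$, then $\|h\|_{n_U\to n_V}$ is the norm of the operator $\ell^2_{n_U}\to\ell^2_{n_V}$ with kernel $h$. We call this operator a flattening of $h$. For $h\neq0$ we put
\begin{gather*}
\sigma(h):=\max_{X\sqcup Y=J}\|h\|_{n_An_X\to n_Bn_Y},\qquad r(h):=\frac{\|h\|_{\ell^2}^2}{\sigma(h)^2},\\
v(h):=\max_{X\sqcup Y=J,\ X\neq\emptyset}\|h\|_{n_X\to n_An_Bn_Y}.
\end{gather*}
\end{definition}

If every index has size at most $N$ on the support of $h$, then bounding the ranks of the flattenings with $X=\emptyset$ and $Y=\emptyset$ gives
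\begin{equation}\label{eq:rank}
1\leq r(h)\leq(2N+1)^{d\min(|A|,|B|)}.
\end{equation}

\begin{definition}[Gaussian concentration]
Let $K>0$. A random vector $\eta$ in a finite-dimensional Euclidean space, or its law, is \emph{$K$-concentrated} if for every real $1$-Lipschitz function $f$ the variable $f(\eta)$ is integrable and
\[
\pr\big(|f(\eta)-\xp f(\eta)|>t\big)\leq2e^{-t^2/K^2}\qquad\text{for all }t\geq0.
\]
\end{definition}

\begin{definition}[Wick products]\label{def:wick}
The Wick product of complex random variables $z_1,\dots,z_k$ with finite moments of all orders is
\[
\wick{\prod_{j\in J}z_j}\ :=\ \partial_{t_1}\cdots\partial_{t_k}\Big|_{t=0}\ \frac{\prod_{j\in J}(1+t_jz_j)}{\xp\prod_{j\in J}(1+t_jz_j)}.
\]
\end{definition}

These are the classical Appell polynomials. For centered variables, $\wick{z_1z_2}=z_1z_2-\xp[z_1z_2]$. For independent complex Gaussians they agree with the Laguerre-type renormalization of \cite{K25} (see Example~\ref{ex:wick}). We use the notation $z^{+1}=z$ and $z^{-1}=\overline z$ when the exponent is a sign $\iota_j$.

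\begin{theorem}[Random tensor estimate under concentration]\label{thm:main}
Let $\eta=(\eta_n)_{n\in Q}$ be a $K$-concentrated random vector in $\complex^Q$, let $\iota_1,\dots,\iota_k\in\{\pm1\}$, and let $h\neq0$ be a deterministic tensor supported in $\{n_J\in Q^J\}$. Define
\[
G_{n_An_B}:=\sum_{n_J\in Q^J}h_{n_Jn_An_B}\wick{\prod_{j\in J}\eta_{n_j}^{\iota_j}}.
\]
Then, for all $p\geq1$,
\begin{equation}\label{eq:main}
\xp\big[\|G\|^p_{n_A\to n_B}\big]^{\frac1p}\leq C_kK^k\big(p+\log r(h)\big)^{\frac k2}\max_{X\sqcup Y=J}\|h\|_{n_An_X\to n_Bn_Y},
\end{equation}
where $C_k$ depends only on $k$. If, in addition, every index has size at most $N$ on the support of $h$, where $N\geq2$, then
\begin{equation}\label{eq:strong}
\xp\|G\|_{n_A\to n_B}\leq C(k,d,|A|,|B|)\,K^k\Big(\sigma(h)+(\log N)^{\frac{k+2}2}v(h)\Big).
\end{equation}
\end{theorem}

Independent Gaussians are concentrated with a universal constant, so \eqref{eq:rank} and \eqref{eq:main} contain \cite[Theorem 1.3]{K25}, with $p\log N$ replaced by $p+\log N$. For Gaussians this rate already follows from the iterated Khintchine inequality in Schatten classes \cite{HP93,P03}. For decoupled chaoses in independent subgaussian variables, \eqref{eq:strong} is due to Bandeira, Lucca, Nizi\'c-Nikolac, and van Handel \cite{BLNvH24}. The new point is that both bounds hold for all concentrated laws.

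We deduce Theorem~\ref{thm:main} from a comparison principle that applies to every norm. Let $\Pi(J)$ be the set of partitions of $J$ into nonempty blocks. Let $g^S_{n_S}$, for $\emptyset\neq S\subset J$ and $n_S\in Q^S$, be independent complex Gaussians with independent standard real and imaginary parts.

\begin{theorem}[Higher-order comparison]\label{thm:comparison}
There are positive constants $(c_\cP)_{\cP\in\Pi(J)}$, depending only on $k$, with the following property. For every $K$-concentrated $\eta$ in $\complex^Q$, all signs $\iota_j$, and every convex $\Phi:\complex^{Q^J}\to[0,\infty)$,
\[
\xp\,\Phi\bigg(\Big(\wick{\prod_{j\in J}\eta_{n_j}^{\iota_j}}\Big)_{n_J}\bigg)\leq
\xp\,\Phi\bigg(\Big(K^k\sum_{\cP\in\Pi(J)}c_\cP\prod_{S\in\cP}g^S_{n_S}\Big)_{n_J}\bigg).
\]
In particular, for vectors $a_{n_J}$ in any complex normed space and all $p\geq1$,
\begin{equation}\label{eq:norms}
\xp\bigg[\Big\|\sum_{n_J}a_{n_J}\wick{\prod_{j\in J}\eta_{n_j}^{\iota_j}}\Big\|^p\bigg]^{\frac1p}
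\leq K^k\sum_{\cP\in\Pi(J)}c_\cP\,\xp\bigg[\Big\|\sum_{n_J}a_{n_J}\prod_{S\in\cP}g^S_{n_S}\Big\|^p\bigg]^{\frac1p}.
\end{equation}
\end{theorem}

\begin{example}
Every law satisfying a log-Sobolev inequality or Talagrand's quadratic transport inequality is concentrated, with $K$ depending only on the constant in that inequality \cite{L01}. Thus the theorems apply to any finite-dimensional Gibbs measure with a log-Sobolev inequality, whether or not its potential is convex. A concentrated law may also have disconnected support, and hence need not satisfy a Poincar\'e inequality.
\end{example}

\begin{example}
The factor in \eqref{eq:main} is optimal. For independent complex Gaussians, the diagonal matrix $G=\operatorname{diag}(g_n^k)_{n\in Q}$ has $\sigma(h)=1$ and $r(h)=|Q|$, and the $L^p$ norm of $\max_n|g_n|^k$ is at least $c_k(p+\log|Q|)^{k/2}$.

Concentration of linear functions alone does not suffice when $k=2$. Let $\eta_n=\beta g_n$ with one independent fair coin $\beta\in\{0,1\}$. This vector is subgaussian. However, the scalar $G=\sum_n(|\eta_n|^2-\xp|\eta_n|^2)$ has size comparable to $|Q|$ when $\beta=0$, whereas $\sigma(h)=|Q|^{1/2}$ and $r(h)=1$.
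\end{example}

The idea of the proof is to write the Wick products of $\eta$ as conditional expectations of Gaussian polynomials. The linear comparison theorem provides a Gaussian vector whose conditional mean is $\eta-\xp\eta$. Its higher conditional moments are in general wrong, and we correct them with Gaussian counterterms, one for each subset of $J$. The main task is to show that the error to be corrected is subgaussian at every order. The ingredients are:
\begin{enumerate}
\item[(i)] a decomposition into measures that satisfy a Poincar\'e inequality after smoothing (Lemma~\ref{lem:decomposition});
\item[(ii)] a stability estimate for cumulants (Lemma~\ref{lem:stability});
\item[(iii)] the subgaussian bound for the error (Lemma~\ref{lem:error});
\item[(iv)] a fixed point argument that makes the counterterms mutually independent (Lemma~\ref{lem:representation}).
\end{enumerate}

\begin{remark}
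The closest earlier results for dependent variables are the matrix moment inequalities of Huang and Tropp. When iterated, they give the exponent $k$ in place of $k/2$ under a Poincar\'e inequality \cite{HT21a}, and the exponent $k/2$ under the Bakry--\'Emery curvature condition \cite{HT21b}. Gao, Junge, Xu, and Zhang \cite{GJXZ26} obtain the Gaussian rate from a modified log-Sobolev inequality, which in this setting has to hold for matrix-valued functions. Lipschitz images of Gaussian vectors can be treated by the Maurey--Pisier inequality \cite{P86}. For scalar polynomials, Adamczak \cite{A15} treated $k=2$ under convex concentration, and Adamczak and Wolff \cite{AW15} treated all $k$ under Sobolev-type inequalities. For Banach-valued chaoses in independent variables, see \cite{ALM,Z26}.

The case $k=1$ of Theorem~\ref{thm:comparison} is contained in van Handel's convex-order form \cite{vH25} of Talagrand's theorem, which builds on work of Liu \cite{Liu25}. We use that result, together with the log-concave martingale coupling of Hua, Song, and Tudose \cite{HST26}. We do not optimize the dependence on $k$, and we do not decide whether the partitions with non-singleton blocks can be omitted from Theorem~\ref{thm:comparison}.
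\end{remark}

\section{Background}

\subsection{Deterministic background}

We collect tensors of all orders in one algebra. For $S\subset J$, let $H_S:=\complex^{Q^S}$ with the $\ell^2$ norm $|\cdot|$, so that $H_\emptyset=\complex$. Inner products are linear in the first argument. For disjoint $S,S'$ and $a\in H_S$, $b\in H_{S'}$, define $a\otimes b\in H_{S\cup S'}$ by $(a\otimes b)(n_{S\cup S'})=a(n_S)b(n_{S'})$. Put
\[
\cA:=\bigoplus_{S\subset J}H_S,\qquad (ab)_I:=\sum_{S\subset I}a_S\otimes b_{I\setminus S},\qquad E:=\bigoplus_{\emptyset\neq S\subset J}H_S.
\]
Then $\cA$ is a commutative algebra with unit $1\in H_\emptyset$, and any product of $k+1$ elements of $E$ vanishes. Hence the usual power series define mutually inverse polynomial maps $\exp:E\to1+E$ and $\log:1+E\to E$, and $e^{x+y}=e^xe^y$. For $\emptyset\neq I\subset J$ and any fixed $j\in I$,
\begin{equation}\label{eq:exp}
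(e^x)_I=\sum_{\cP\in\Pi(I)}\bigotimes_{S\in\cP}x_S=x_I+\sum_{S:\ j\in S\subsetneq I}x_S\otimes(e^x)_{I\setminus S}.
\end{equation}
The second equality sorts the partitions by the block containing $j$.

The $I$-component of a product, inverse, exponential, or logarithm depends only on the components indexed by subsets of $I$. Together with \eqref{eq:exp}, this shows for $a,a'\in1+E$ that
\begin{equation}\label{eq:triangular}
a_S=a'_S\ \text{ for all }S\subsetneq I\quad\Longrightarrow\quad(a-a')_I=(\log a-\log a')_I.
\end{equation}

\subsection{Probabilistic background}

We regard complex Euclidean spaces as real ones when speaking of Gaussian vectors and gradients. We write $g$ for a standard Gaussian vector and $\gamma_s$ for the law of $sg$. A law with finite moments of all orders \emph{satisfies $\mathrm{PI}(L)$} if $\Var F\leq L^2\,\xp|\nabla F|^2$ for all real polynomials $F$. The same inequality then holds for complex-valued polynomials. The law $\gamma_1$ is $\sqrt2$-concentrated and satisfies $\mathrm{PI}(1)$. By the Brascamp--Lieb inequality \cite{BL76}, every law with a smooth, positive, log-concave density with respect to $\gamma_1$ also satisfies $\mathrm{PI}(1)$.

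We quote two results. Here $\|\cdot\|_{S_q}$ is the Schatten norm.

\begin{lemma}[Non-commutative Khintchine inequalities]\label{lem:NCK}
\leavevmode
\begin{enumerate}
\item[(i)] \textup{(\cite[Section 9.8]{P03})} For complex matrices $M_i$, independent real or complex standard Gaussians $g_i$, and even $q\geq2$,
\[
\xp\Big[\big\|\textstyle\sum_ig_iM_i\big\|_{S_q}^q\Big]^{\frac1q}\leq C\sqrt q\,\max\Big\{\big\|(\sum_iM_i^*M_i)^{\frac12}\big\|_{S_q},\big\|(\sum_iM_iM_i^*)^{\frac12}\big\|_{S_q}\Big\}.
\]
\item[(ii)] \textup{(\cite[Theorem 2.5]{BLNvH24})} Let $M_{i_1\dots i_m}$, $1\leq i_j\leq n$, be real matrices with at most $n$ rows and columns, and let $g^1,\dots,g^m$ be independent standard Gaussian vectors in $\reals^n$. With $\sigma$ and $v$ defined for the tensor $M$ as in the introduction,
\[
\xp\Big\|\sum_{i_1,\dots,i_m}g^1_{i_1}\cdots g^m_{i_m}M_{i_1\dots i_m}\Big\|_{\rm op}\leq C_m\Big(\sigma(M)+(\log2n)^{\frac{m+2}2}v(M)\Big).
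\]
\end{enumerate}
\end{lemma}

\begin{lemma}[\protect{Subgaussian comparison \cite[Theorem 1.1]{vH25}}]\label{lem:vH}
There is a universal constant $c_0>0$ with the following property. If $\xi$ is a centered random vector in $\reals^m$ with $\pr(|\langle\theta,\xi\rangle|>t)\leq2e^{-t^2/2}$ for all unit vectors $\theta$ and $t\geq0$, then $\xp f(\xi)\leq\xp f(c_0g)$ for all convex $f:\reals^m\to\reals$.
\end{lemma}

Let $D(\nu|\mu)$ denote relative entropy and $\cT(\nu,\mu)$ the quadratic Wasserstein distance. Recall that $D$ is jointly convex and does not increase when the same Markov kernel is applied to both arguments. A \emph{decomposition} $\nu=\sum_uw_u\nu_u$ is a finite convex combination of probability measures with all $w_u>0$. For any decomposition,
\begin{equation}\label{eq:mixture}
\sum_uw_uD(\nu_u|\mu)=D(\nu|\mu)+\sum_uw_uD(\nu_u|\nu).
\end{equation}

Concentration enters through a transport inequality with an additive defect. Such inequalities are known (see Gozlan, Roberto, and Samson \cite{GRS11}); we give a short proof of the version we need.

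\begin{lemma}[Transport inequality]\label{lem:transport}
If $\mu$ is $K$-concentrated, then every probability measure $\nu$ satisfies $\cT(\nu,\mu)^2\leq13K^2(1+D(\nu|\mu))$.
\end{lemma}

\begin{proof}
By scaling, take $K=1$. If $f$ is $1$-Lipschitz with $\mu$-mean $m$, integrating the tail bound gives $\int e^{(f-m)^2/2}d\mu\leq3$. Let $f$ be the distance to a closed set of $\mu$-measure at least $t$. Then $te^{m^2/2}\leq3$, and the variational inequality for entropy gives
\begin{equation}\label{eq:distance}
\int f^2d\nu\leq2m^2+2\int(f-m)^2d\nu\leq4\log(3/t)+4D(\nu|\mu)+4\log3.
\end{equation}
Now let $\varphi,\psi$ be bounded and continuous, with $\psi(x)\leq\varphi(y)+|x-y|^2$ for all $x,y$. Let $\varphi^*(t):=\inf\{a:\mu(\varphi\leq a)\geq t\}$, and let $f_t$ be the distance to $\{\varphi\leq\varphi^*(t)\}$. Then $\psi\leq\varphi^*(t)+f_t^2$. Since $\int_0^1\varphi^*(t)\,dt=\int\varphi\,d\mu$, integrating \eqref{eq:distance} over $t\in(0,1)$ yields
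\[
\int\psi\,d\nu-\int\varphi\,d\mu\leq4D(\nu|\mu)+8\log3+4.
\]
The claim follows from Kantorovich duality.
\end{proof}

\begin{remark}[Discretization]\label{rem:discrete}
Let $\phi_m$ be the nearest point projection onto the ball of radius $m$, followed by a measurable rounding onto a finite set that moves points by at most $1/m$. If $\xi$ is $K$-concentrated and $m\geq4/K$, then $\phi_m(\xi)$ is $2K$-concentrated. Indeed, the projection is $1$-Lipschitz, and the rounding changes $f-\xp f$ by at most $K/2$. This gives the tail bound for $t\geq K$, and for $t<K$ it is trivial. Moreover, $\phi_m(x)\to x$ and $|\phi_m(x)|\leq|x|+1$. So for any $\xi$ with finite moments of all orders, the moments of $\phi_m(\xi)$ converge to those of $\xi$.
\end{remark}

The next lemma is in the spirit of the low-entropy decompositions of Austin \cite{Au18} and Eldan \cite{E20}. Its proof uses the relation between the second variation of an entropy difference and maximal correlation, as in \cite{AGKN13}.

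\begin{lemma}[Poincar\'e decomposition]\label{lem:decomposition}
Let $\nu$ be a finitely supported probability measure on a Euclidean space, and let $s>0$. There is a decomposition $\nu=\sum_uw_u\nu_u$ such that each $\nu_u*\gamma_s$ satisfies $\mathrm{PI}(\sqrt2s)$ and, for every probability measure $\mu$,
\begin{equation}\label{eq:cost}
s^2\sum_uw_uD(\nu_u|\nu)\leq\sum_uw_u\cT(\nu_u,\mu)^2.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi(\rho):=2D(\rho*\gamma_s|\nu*\gamma_s)-D(\rho|\nu)$ is continuous on the simplex of probability measures on the support of $\nu$, because the densities involved are uniformly bounded. The convex hull of its graph is compact, so some decomposition of $\nu$ maximizes $\sum_uw_u\Psi(\nu_u)$. The maximum is at least $\Psi(\nu)=0$. With \eqref{eq:mixture}, this gives
\[
\sum_uw_uD(\nu_u|\nu)\leq2\sum_uw_uD(\nu_u*\gamma_s|\nu*\gamma_s)\leq2\sum_uw_uD(\nu_u*\gamma_s|\mu*\gamma_s).
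\]
We have $D(\delta_x*\gamma_s|\delta_y*\gamma_s)=|x-y|^2/(2s^2)$. Joint convexity, applied to an optimal coupling of $\nu_u$ and $\mu$, now proves \eqref{eq:cost}.

Fix $u$, and let $\xi\sim\nu_u$ be independent of $g$. For real $f$ with $\xp f(\xi)=0$, put $\bar f:=\xp[f(\xi)\,|\,\xi+sg]$. Split $\nu_u$ into the two measures $(1\pm\varepsilon f)\nu_u$ with equal weights. By \eqref{eq:mixture} and Taylor expansion, the maximized quantity changes by
\[
\tfrac12w_u\varepsilon^2\big(2\,\xp\bar f^2-\xp f(\xi)^2\big)+O(\varepsilon^4).
\]
Hence $\xp\bar f^2\leq\frac12\xp f(\xi)^2$. Let $F=F(\xi+sg)$ be a real polynomial with mean zero, and choose $f(\xi)=\xp[F\,|\,\xi]$. Then
\[
\xp f(\xi)^2=\xp[F\bar f]\leq(\xp F^2)^{\frac12}\big(\tfrac12\xp f(\xi)^2\big)^{\frac12},
\]
so $\xp f(\xi)^2\leq\frac12\xp F^2$. Therefore $\frac12\xp F^2\leq\xp\Var(F\,|\,\xi)\leq s^2\xp|\nabla F|^2$ by the Gaussian Poincar\'e inequality.
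\end{proof}

The following coupling is that of Hua, Song, and Tudose \cite[Proposition 3.3]{HST26}. We repeat their variational argument because we also need continuity in the data.

\begin{lemma}[Log-concave coupling]\label{lem:coupling}
Put $\varepsilon_0:=1/(4c_0)$. Let $\mu$ be a probability measure with full support on a finite set $\Omega$. Suppose that $\zeta:\Omega\to\reals^m$ satisfies
\begin{equation}\label{eq:zeta}
\int\zeta\,d\mu=0,\qquad\Big|\int\zeta\,d\nu\Big|^2\leq\varepsilon_0^2\big(1+D(\nu|\mu)\big)
\end{equation}
for all probability measures $\nu$ on $\Omega$. Then there are probability measures $(\kappa^\zeta_x)_{x\in\Omega}$ on $\reals^m$ such that $\sum_x\mu(x)\kappa^\zeta_x=\gamma_1$, and each $\kappa_x^\zeta$ has mean $\zeta(x)$ and satisfies $\mathrm{PI}(1)$. They can be chosen so that all their moments depend continuously on $\zeta$.
\end{lemma}

\begin{proof}
For a unit vector $\theta$, take for $\nu$ the measure $\mu$ conditioned on $\{\langle\theta,\zeta\rangle>t\}$, if this set is nonempty. This gives $\mu(\langle\theta,\zeta\rangle>t)\leq e^{1-t^2/\varepsilon_0^2}$. Since $\min(1,2e^{1-4t^2})\leq2e^{-t^2}$, Lemma~\ref{lem:vH} applies to $\zeta/(2\varepsilon_0)$. Thus
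\begin{equation}\label{eq:cx}
\int f(2\zeta)\,d\mu\leq\xp f(g)\qquad\text{for all convex }f.
\end{equation}
For a family $\ell=(\ell_x)_{x\in\Omega}$ of real affine functions on $\reals^m$, define
\[
V_\ell(y):=\log\sum_x\mu(x)e^{\ell_x(y)},\qquad F_\zeta(\ell):=\xp V_\ell(g)-\sum_x\mu(x)\ell_x(\zeta(x)).
\]
Adding the same affine function to every $\ell_x$ does not change $F_\zeta$, so we minimize over the subspace $\sum_x\mu(x)\ell_x=0$. There $F_\zeta$ is strictly convex. Indeed, its second derivative in a direction $\ell'$ is an average of variances of $x\mapsto\ell'_x(g)$ under fully supported measures, and it vanishes only if all $\ell'_x$ coincide.

On this subspace, $M(\ell):=\xp\max_x\ell_x(g)$ is continuous, positively homogeneous, and positive for $\ell\neq0$. By \eqref{eq:cx},
\[
\sum_x\mu(x)\ell_x(\zeta(x))=\tfrac12\sum_x\mu(x)\ell_x(2\zeta(x))\leq\tfrac12M(\ell).
\]
Consequently $F_\zeta(\ell)\geq\frac12M(\ell)+\log\min_x\mu(x)$, while $F_\zeta(0)=0$. There is therefore a unique minimizer $\ell$, and it lies in a bounded set independent of $\zeta$. By uniqueness and compactness it depends continuously on $\zeta$.

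Set $\kappa_x^\zeta:=e^{\ell_x-V_\ell}\gamma_1$, so that $\sum_x\mu(x)\kappa_x^\zeta=\gamma_1$. By the invariance of $F_\zeta$, the minimizer is an unconstrained critical point. The derivatives in the constant and linear coefficients of $\ell_x$ show that $\kappa_x^\zeta$ has mass one and mean $\zeta(x)$. Its density is log-concave, which gives $\mathrm{PI}(1)$. It is also bounded by $1/\mu(x)$, so the moments are continuous by dominated convergence.
\end{proof}

\section{Wick Polynomials}

In this section, all laws on $E$ have finite moments of all orders. For a random vector $V$ in $H_S$ we use the weak norm
\[
\|V\|_w:=\sup_{|b|\leq1}\xp\big[|\langle V,b\rangle|^2\big]^{\frac12}.
\]
It does not increase under conditional expectation. For a scalar random variable $z$, duality and Cauchy--Schwarz give $|\xp[zV]|\leq\xp[|z|^2]^{1/2}\|V\|_w$. Summing the squares over the coordinates of a random tensor $U$, we get
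\begin{equation}\label{eq:bessel}
\big|\xp[U\otimes V]\big|\leq\xp\big[|U|^2\big]^{\frac12}\|V\|_w.
\end{equation}

\begin{definition}[Cumulants and Wick exponentials]
For a law $\nu$ on $E$, set
\[
\Lambda(\nu):=\log\int e^x\,d\nu(x),\qquad W_\nu(x):=e^{x-\Lambda(\nu)}.
\]
Let $\xi\sim\nu$. We call $\nu$ \emph{$L$-tame below $I$} if $\|W_\nu(\xi)_S\|_w\leq L$ for all $S\subsetneq I$. We call it \emph{$L$-tame} if this holds for all $S\subset J$.
\end{definition}

Since $\xp W_\nu(\xi)=1$, the components $W_\nu(\xi)_S$ with $S\neq\emptyset$ are centered.

\begin{example}\label{ex:wick}
Let $\xi_{\{j\}}=(\eta_n^{\iota_j})_{n\in Q}$ and $\xi_S=0$ for $|S|\geq2$, and let $\nu$ be the law of $\xi$. For fixed $n_J$, the map $a\mapsto\sum_Sa_S(n_S)\prod_{j\in S}t_j$ is an algebra homomorphism from $\cA$ to $\complex[t_1,\dots,t_k]/(t_1^2,\dots,t_k^2)$. It sends $e^\xi$ to $\prod_j(1+t_j\eta_{n_j}^{\iota_j})$. Hence
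\[
W_\nu(\xi)_J(n_J)=\wick{\prod_{j\in J}\eta_{n_j}^{\iota_j}}.
\]
Suppose that the $\eta_n$ are independent circular Gaussians with $\xp|\eta_n|^2=1$. Modulo the $t_j^2$, the quotient in Definition~\ref{def:wick} is then $\prod_n\exp(a_n\eta_n+b_n\overline{\eta_n}-a_nb_n)$, where $a_n$ and $b_n$ are the sums of the $t_j$ with $(n_j,\iota_j)=(n,+1)$ and $(n,-1)$, respectively. This is the generating function of the Laguerre-type polynomials used in \cite{K25}.
\end{example}

Differentiating a Wick polynomial lowers its order. To quantify this, fix $a\in\cA$ and a unit vector $b\in H_I$, and let $F(x):=\langle(ae^x)_I,b\rangle$. This polynomial is holomorphic. Its derivative in the coordinate $x_S(n_S)$ is $\langle(ae^x)_{I\setminus S},b(n_S,\cdot)\rangle$ if $S\subset I$, and zero otherwise. Summing over $S\neq\emptyset$ and $n_S$, we find for every random vector $\xi$ in $E$ that
\begin{equation}\label{eq:gradient}
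\xp|\nabla F(\xi)|^2\leq2\sum_{S\subsetneq I}\|(ae^\xi)_S\|_w^2.
\end{equation}

\begin{lemma}[Tameness from a Poincar\'e inequality]\label{lem:tame}
If $\nu*\gamma_s$ satisfies $\mathrm{PI}(L)$ for some $s\geq0$, then $\nu$ is $C(k,L)$-tame.
\end{lemma}

\begin{proof}
If $s=0$, then \eqref{eq:gradient} gives $\|W_\nu(\xi)_I\|_w^2\leq2L^2\sum_{S\subsetneq I}\|W_\nu(\xi)_S\|_w^2$ for $I\neq\emptyset$. As $W_\nu(\xi)_\emptyset=1$, the claim follows by induction on $|I|$.

Let $s>0$. The components of a standard Gaussian $g$ in $E$ are independent and centered, so $\xp e^{sg}=1$ by \eqref{eq:exp}. Thus $\Lambda(\nu*\gamma_s)=\Lambda(\nu)$ and, for $g$ independent of $\xi$, we have $W_\nu(\xi)=\xp[W_{\nu*\gamma_s}(\xi+sg)\,|\,\xi]$. It remains to apply the first case to $\nu*\gamma_s$.
\end{proof}

A change of measure with relative entropy $R^2$ can move moments of order $k$ by $R^k$. The next lemma shows that, among tame measures, cumulants move only by $O(1+R)$.

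\begin{lemma}[Stability of cumulants]\label{lem:stability}
Let $\emptyset\neq I\subset J$, let $\mu$ be a $K$-concentrated law on $E$, and let $\nu,\nu'$ be $L$-tame below $I$. Then
\[
|\Lambda(\nu)_I-\Lambda(\nu')_I|^2\leq C(k,K,L)\big(1+D(\nu|\mu)+D(\nu'|\mu)\big).
\]
\end{lemma}

\begin{proof}
Put $R^2:=1+D(\nu|\mu)+D(\nu'|\mu)$, which we may assume to be finite. It suffices to treat finitely supported measures. Indeed, push $\mu,\nu,\nu'$ forward by the map $\phi_m$ of Remark~\ref{rem:discrete}. The entropies do not increase, and the cumulants and weak norms converge because they are continuous functions of finitely many moments. For large $m$ the hypotheses hold with $2K$ and $L+1$.

For finitely supported measures we use induction on $|I|$. The constants $C$ below depend only on $k,K,L$.

\emph{Step 1: decomposing a coupling.} Let $\pi$ be an optimal coupling of $\nu$ and $\nu'$. By Lemma~\ref{lem:transport} and the triangle inequality, $\int|x-x'|^2d\pi\leq52K^2R^2$. Apply Lemma~\ref{lem:decomposition} on $E\times E$ with $s=15K$ to get $\pi=\sum_uw_u\pi_u$. Let $\nu_u,\nu'_u$ be the marginals of $\pi_u$, and set
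\[
\rho_u^2:=\int|x-x'|^2d\pi_u,\qquad\cI:=\sum_uw_uD(\pi_u|\pi).
\]
By \eqref{eq:mixture} and the monotonicity of entropy, $\sum_uw_uD(\nu_u|\mu)\leq D(\nu|\mu)+\cI$, and likewise for $\nu'$. If $\tilde\mu$ is the image of $\mu$ under $x\mapsto(x,x)$, then $\cT(\pi_u,\tilde\mu)\leq\rho_u+\sqrt2\,\cT(\nu_u,\mu)$. Thus \eqref{eq:cost} and Lemma~\ref{lem:transport} give
\[
225K^2\,\cI\leq2\sum_uw_u\rho_u^2+4\sum_uw_u\cT(\nu_u,\mu)^2\leq104K^2R^2+52K^2(R^2+\cI).
\]
Since $\cI$ is finite, it follows that $\cI\leq R^2$. Hence
\begin{equation}\label{eq:pieces}
\sum_uw_uD(\nu_u|\mu)\leq2R^2,\qquad\sum_uw_uD(\nu'_u|\mu)\leq2R^2.
\end{equation}

\emph{Step 2: comparing the marginals of one piece.} Let $(\xi,\xi')\sim\pi_u$, and let $\nu_{u,t}$ be the law of $\xi_t:=(1-t)\xi+t\xi'$ for $t\in[0,1]$. The linear map $(x,x')\mapsto(1-t)x+tx'$ has norm at most one, and it sends $\pi_u*\gamma_s$ to $\nu_{u,t}*\gamma_{s'}$ with $s'=s\sqrt{t^2+(1-t)^2}$. The latter measure therefore satisfies $\mathrm{PI}(\sqrt2s)$. By Lemma~\ref{lem:tame}, every $\nu_{u,t}$ is $C$-tame. In particular, so are $\nu_u$ and $\nu'_u$. Since $\cA$ is commutative,
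\[
\frac d{dt}\Lambda(\nu_{u,t})_I=\sum_{\emptyset\neq S\subset I}\xp\big[(\xi'-\xi)_S\otimes W_{\nu_{u,t}}(\xi_t)_{I\setminus S}\big].
\]
Using \eqref{eq:bessel} and integrating in $t$, we obtain
\begin{equation}\label{eq:onepiece}
\sum_uw_u|\Lambda(\nu_u)_I-\Lambda(\nu'_u)_I|\leq C\sum_uw_u\rho_u\leq CR.
\end{equation}

\emph{Step 3: reassembling the pieces.} Choose $u$ at random with probabilities $w_u$, and let $\delta:=\Lambda(\nu_u)-\Lambda(\nu)$. Then $e^\delta=\int W_\nu\,d\nu_u$. Consequently $\xp e^\delta=1$, and the tameness of $\nu$ gives $\|(e^\delta)_S\|_w\leq L$ for $S\subsetneq I$. Fix $j\in I$ and take expectations in \eqref{eq:exp} to get
\begin{equation}\label{eq:reassemble}
\xp\delta_I=-\sum_{S:\ j\in S\subsetneq I}\xp\big[\delta_S\otimes(e^\delta)_{I\setminus S}\big].
\end{equation}
If $|I|=1$, the sum is empty. Otherwise, for each $S$ in the sum, the induction hypothesis applies to the pair $\nu_u,\nu$. Together with \eqref{eq:pieces}, it yields $\xp|\delta_S|^2\leq CR^2$. In either case, \eqref{eq:bessel} and \eqref{eq:reassemble} give
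\[
\Big|\sum_uw_u\Lambda(\nu_u)_I-\Lambda(\nu)_I\Big|\leq CR.
\]
The same bound holds for $\nu'$. Adding these two bounds to \eqref{eq:onepiece} completes the induction.
\end{proof}

\section{The Proof of the Random Tensor Estimate}

We first estimate the Gaussian tensors on the right of \eqref{eq:norms}, by the iteration that goes back to Haagerup and Pisier \cite{HP93}. We then construct the counterterms.

\begin{lemma}[Gaussian case]\label{lem:gaussian}
Let $h$ be as in Theorem~\ref{thm:main} and let $\cP\in\Pi(J)$. Then
\[
G^\cP_{n_An_B}:=\sum_{n_J}h_{n_Jn_An_B}\prod_{S\in\cP}g^S_{n_S}
\]
satisfies \eqref{eq:main} with $K=1$. Under the additional assumption on the support of $h$, it also satisfies \eqref{eq:strong} with $K=1$.
\end{lemma}

\begin{proof}
Let $q:=2\lceil p+\log r(h)\rceil$. The two terms in the maximum of Lemma~\ref{lem:NCK}(i) are the Schatten norms of the matrices obtained by joining the index $i$ to the row index or to the column index. Apply that inequality conditionally to one family $g^S$ at a time, bounding the $q$-th power of the maximum by the sum of the $q$-th powers. After $|\cP|$ steps,
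\[
\xp\big[\|G^\cP\|_{S_q}^q\big]^{\frac1q}\leq(2C\sqrt q)^{|\cP|}\max_{X\sqcup Y=J}\|h^{X,Y}\|_{S_q},
\]
where $h^{X,Y}$ is the flattening $n_An_X\to n_Bn_Y$. We have
\[
\|h^{X,Y}\|_{S_q}^q\leq\sigma(h)^{q-2}\|h\|_{\ell^2}^2=r(h)\sigma(h)^q
\]
and $r(h)^{1/q}\leq e$. Since $p\leq q$, this proves \eqref{eq:main}.

For \eqref{eq:strong}, split $h$ and the Gaussians into real and imaginary parts. Passing to the real or imaginary part of $h$ increases no flattening norm. View each $n_S$, $S\in\cP$, as a single index, pad with zeros, and apply Lemma~\ref{lem:NCK}(ii) with $\log2n\leq C(k,d,|A|,|B|)\log N$. The flattenings that occur are among those defining $\sigma(h)$ and $v(h)$.
\end{proof}

The next lemma says that, once all lower-order components are matched, the error in the next component is subgaussian.

\begin{lemma}[Subgaussian error]\label{lem:error}
Let $\emptyset\neq I\subset J$ and $L\geq1$. Let $\xi$ have a $1$-concentrated law $\mu$ with finite support $\Omega\subset E$. Let $g$ be a standard Gaussian vector in $E$ whose conditional law given $\xi=x$ satisfies $\mathrm{PI}(1)$ for every $x\in\Omega$. Put $\Gamma:=\sum_{S\neq\emptyset}t_Sg_S$, where $0\leq t_S\leq L$, and $Z(x):=\xp[e^\Gamma\,|\,\xi=x]$. Assume that
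\begin{equation}\label{eq:matched}
Z(x)_S=W_\mu(x)_S\qquad\text{for all }x\in\Omega\text{ and }S\subsetneq I.
\end{equation}
Then $\Delta:=(W_\mu-Z)_I$ has $\mu$-mean zero and, for all probability measures $\nu$ on $\Omega$,
\begin{equation}\label{eq:error}
\Big|\int\Delta\,d\nu\Big|\leq C_*(k,L)\sqrt{1+D(\nu|\mu)}.
\end{equation}
\end{lemma}

\begin{proof}
The constants $C$ below depend only on $k$ and $L$. Let $\lambda$ be the law of $\Gamma$, and let $\lambda_x$ be its conditional law given $\xi=x$. All these laws satisfy $\mathrm{PI}(L)$, and $\lambda$ is $\sqrt2L$-concentrated. By \eqref{eq:exp} we have $\xp e^\Gamma=1$, so $\Lambda(\lambda)=0$ and $\int\Delta\,d\mu=0$. Lemma~\ref{lem:tame} shows that $\lambda$ is $C$-tame. By \eqref{eq:matched}, $W_\mu(\xi)_S$ is a conditional expectation of $W_\lambda(\Gamma)_S$ for $S\subsetneq I$. Hence $\mu$ is $C$-tame below $I$.

\emph{Step 1: the case in which $\nu*\gamma_6$ satisfies $\mathrm{PI}(6\sqrt2)$.} Here $\nu$ is $C$-tame by Lemma~\ref{lem:tame}. Put $\bar\nu:=\sum_x\nu(x)\lambda_x$, so that $D(\bar\nu|\lambda)\leq D(\nu|\mu)$. Define
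\[
a:=\int W_\mu\,d\nu=e^{\Lambda(\nu)-\Lambda(\mu)},\qquad a':=\int Z\,d\nu=e^{\Lambda(\bar\nu)}.
\]
By \eqref{eq:matched}, we have $a_S=a'_S$ for $S\subsetneq I$. Thus \eqref{eq:triangular} gives
\begin{equation}\label{eq:difference}
\int\Delta\,d\nu=(a-a')_I=\big(\Lambda(\nu)-\Lambda(\mu)\big)_I-\big(\Lambda(\bar\nu)-\Lambda(\lambda)\big)_I.
\end{equation}

We claim that $\bar\nu$ is $C$-tame below $I$. Work under the joint law $\nu(dx)\lambda_x(dy)$, and put $V:=W_{\bar\nu}(y)=(a')^{-1}e^y$. For $S\subsetneq I$,
\[
\xp[V_S\,|\,x]=\big((a')^{-1}Z(x)\big)_S=\big(a^{-1}W_\mu(x)\big)_S=W_\nu(x)_S.
\]
Split the second moment of $\langle V_S,b\rangle$ into the contributions of its conditional mean and its conditional variance. The first is bounded by the tameness of $\nu$. The second is bounded by the Poincar\'e inequality for $\lambda_x$ and \eqref{eq:gradient}. We obtain
\[
\|V_S\|_w^2\leq C+2L^2\sum_{S'\subsetneq S}\|V_{S'}\|_w^2,
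\]
and the claim follows by induction on $|S|$.

Lemma~\ref{lem:stability} now applies to the pair $\nu,\mu$ with reference measure $\mu$, and to the pair $\bar\nu,\lambda$ with reference measure $\lambda$. With \eqref{eq:difference}, it gives $|\int\Delta\,d\nu|\leq C\sqrt{1+D(\nu|\mu)}$.

\emph{Step 2: general $\nu$.} Decompose $\nu=\sum_uw_u\nu_u$ by Lemma~\ref{lem:decomposition} with $s=6$, and let $\cI:=\sum_uw_uD(\nu_u|\nu)$. By \eqref{eq:cost}, Lemma~\ref{lem:transport}, and \eqref{eq:mixture},
\[
36\,\cI\leq13\big(1+D(\nu|\mu)+\cI\big).
\]
So $\cI\leq1+D(\nu|\mu)$. Step 1 applies to each $\nu_u$, and Jensen's inequality gives
\[
\Big|\int\Delta\,d\nu\Big|\leq C\sum_uw_u\sqrt{1+D(\nu_u|\mu)}\leq C\sqrt{2+2D(\nu|\mu)}.\qedhere
\]
\end{proof}

By Lemmas~\ref{lem:error} and~\ref{lem:coupling}, each error is the conditional mean of a Gaussian tensor. These tensors have to be mutually independent, so they must be coupled to $\xi$ all at once. Doing so changes the errors themselves, which is why we use a fixed point.

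\begin{lemma}[Gaussian representation]\label{lem:representation}
There are constants $1\leq\tau_1\leq\dots\leq\tau_k$, depending only on $k$, with the following property. For every finitely supported $1$-concentrated law $\mu$ on $E$, there is a coupling of $\xi\sim\mu$ with a standard Gaussian vector $g$ in $E$ such that
\begin{equation}\label{eq:representation}
W_\mu(\xi)=\xp\big[e^\Gamma\,\big|\,\xi\big],\qquad\Gamma:=\sum_{\emptyset\neq S\subset J}\tau_{|S|}\,g_S.
\end{equation}
\end{lemma}

\begin{proof}
With $C_*$ from Lemma~\ref{lem:error}, define
\[
\tau_0:=1,\qquad\tau_j:=\max\big\{\tau_{j-1},\ 2^{k/2}\varepsilon_0^{-1}C_*(k,\tau_{j-1})\big\}.
\]
Let $\Omega$ be the support of $\mu$. For $\emptyset\neq I\subset J$, let $\cC_I$ be the set of maps $\zeta_I:\Omega\to H_I$ with $\mu$-mean zero such that
\[
\Big|\int\zeta_I\,d\nu\Big|^2\leq2^{-k}\varepsilon_0^2\big(1+D(\nu|\mu)\big)
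\]
for all probability measures $\nu$ on $\Omega$. This is a closed convex subset of the finite-dimensional space $L^2(\mu;H_I)$. It contains $0$, and taking point masses for $\nu$ shows that it is bounded. Let $P_I$ be the nearest point projection onto $\cC_I$.

Every $\zeta\in\cC:=\prod_I\cC_I$, viewed as a map $\Omega\to E$, satisfies \eqref{eq:zeta}. Let $\xp_\zeta$ denote expectation when $(\xi,g)$ has the law $\mu(dx)\kappa^\zeta_x(dy)$ given by Lemma~\ref{lem:coupling}. Under this law, $g$ is a standard Gaussian vector and $\xp_\zeta[g\,|\,\xi]=\zeta(\xi)$. Define
\[
\Gamma^{<I}:=\sum_{\emptyset\neq S\subsetneq I}\tau_{|S|}\,g_S,\qquad
\Delta_I^\zeta(x):=W_\mu(x)_I-\xp_\zeta\big[(e^{\Gamma^{<I}})_I\,\big|\,\xi=x\big].
\]
The moments of $\kappa_x^\zeta$ are continuous in $\zeta$, so
\[
\zeta\longmapsto\big(P_I(\Delta_I^\zeta/\tau_{|I|})\big)_{\emptyset\neq I\subset J}
\]
is a continuous map of the compact convex set $\cC$ into itself. By Brouwer's theorem it has a fixed point $\zeta$.

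For the corresponding coupling, we prove the $I$-component of \eqref{eq:representation} by induction on $|I|$. For $I=\emptyset$ both sides equal $1$. Let $I\neq\emptyset$, and suppose that the identity holds for all $S\subsetneq I$. By \eqref{eq:exp},
\[
(e^\Gamma)_S=(e^{\Gamma^{<I}})_S\quad\text{for }S\subsetneq I,\qquad(e^\Gamma)_I=\tau_{|I|}\,g_I+(e^{\Gamma^{<I}})_I.
\]
Thus Lemma~\ref{lem:error} applies to $\Gamma^{<I}$ with $L=\tau_{|I|-1}$. By the choice of $\tau_{|I|}$, it shows that $\Delta_I^\zeta/\tau_{|I|}$ already lies in $\cC_I$. The fixed point equation therefore reads $\tau_{|I|}\zeta_I=\Delta_I^\zeta$, and so
\[
\xp_\zeta\big[(e^\Gamma)_I\,\big|\,\xi\big]=\Delta_I^\zeta(\xi)+\xp_\zeta\big[(e^{\Gamma^{<I}})_I\,\big|\,\xi\big]=W_\mu(\xi)_I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Put $\alpha:=2\sqrt k\,K$. Define $\xi\in E$ by $\xi_{\{j\}}:=\alpha^{-1}(\eta_n^{\iota_j})_{n\in Q}$ and $\xi_S:=0$ for $|S|\geq2$. The map $\eta\mapsto\xi$ is $(2K)^{-1}$-Lipschitz, so the law $\mu$ of $\xi$ is $\frac12$-concentrated. By Remark~\ref{rem:discrete}, the law $\mu_m$ of $\xi_m:=\phi_m(\xi)$ is finitely supported and $1$-concentrated for $m\geq8$. Lemma~\ref{lem:representation} and the conditional Jensen inequality give
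\[
\xp\,\Phi\big(\alpha^kW_{\mu_m}(\xi_m)_J\big)\leq\xp\,\Phi\big(\alpha^k(e^\Gamma)_J\big),
\]
and the right side does not depend on $m$. We have $\xi_m\to\xi$ pointwise and $\Lambda(\mu_m)\to\Lambda(\mu)$. Since $\Phi$ is continuous and nonnegative, Fatou's lemma gives the same inequality for $W_\mu(\xi)_J$.

By Example~\ref{ex:wick}, $\alpha^kW_\mu(\xi)_J$ is the tensor of Wick products of $\eta$. Writing $g^S_{n_S}=g_S(n_S)$, we see from \eqref{eq:exp} that
\[
\alpha^k(e^\Gamma)_J(n_J)=K^k\sum_{\cP\in\Pi(J)}c_\cP\prod_{S\in\cP}g^S_{n_S},\qquad c_\cP:=(2\sqrt k)^k\prod_{S\in\cP}\tau_{|S|}.
\]
This proves the first assertion. For \eqref{eq:norms}, take $\Phi(z)=\|\sum_{n_J}a_{n_J}z_{n_J}\|^p$ and use the triangle inequality in $L^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply \eqref{eq:norms} to the operators $a_{n_J}:\ell^2_{n_A}\to\ell^2_{n_B}$ with kernels $h_{n_Jn_An_B}$. This gives
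\[
\xp\big[\|G\|_{n_A\to n_B}^p\big]^{\frac1p}\leq K^k\sum_{\cP\in\Pi(J)}c_\cP\,\xp\big[\|G^\cP\|_{n_A\to n_B}^p\big]^{\frac1p}.
\]
The number of partitions and the constants $c_\cP$ depend only on $k$. Lemma~\ref{lem:gaussian} now yields \eqref{eq:main} and, with $p=1$, also \eqref{eq:strong}.
\end{proof}

\end{document}
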